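\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{tikz}
\usetikzlibrary{automata}

\newcommand{\M}{\mathcal{M}}
\newcommand{\Act}{\mathsf{A}}
\newcommand{\Supp}{\mathsf{Supp}}
\newcommand{\Pre}{\mathsf{Pre}}
\newcommand{\post}{\mathsf{post}}
\newcommand{\Zero}{\mathsf{Zero}}
\newcommand{\low}{\mathsf{low}}
\newcommand{\acc}{\mathsf{acc}}
\newcommand{\rej}{\mathsf{rej}}
\newcommand{\abs}[1]{\lvert #1\rvert}

\title{Limit Synchronization by Value Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle
\pagestyle{plain}

\begin{abstract}
A finite Markov decision process (MDP) is eventually synchronizing if a strategy
can bring all the probability mass, or nearly all of it, into a target set at one
and the same step. Doyen, Massart, and Shirmohammadi proved that this property is
PSPACE-complete in the sure, almost-sure, and limit-sure winning modes, that pure
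strategies suffice, and that the worst-case memory requirement is respectively
exponential, infinite, and unbounded. We give a short self-contained proof of all
these statements, including the limit-sure variant with exact support. There are
three simplifications:
(a)~limit-sure winning is characterized by a contraction inequality for the
Bellman operator, which can be tested by value iteration over four values;
(b)~one reduction from Turing machines gives the three hardness results and the
exponential memory bound;
(c)~one application of the Cayley--Hamilton theorem gives the other two memory
bounds, for pure and randomized strategies alike.
\end{abstract}

\section{Introduction}

A Markov decision process (MDP) under a fixed strategy generates a sequence of
probability distributions over its states~\cite{KVAK10}. If the MDP models one
member of a large population, this sequence tells which fraction of the population
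is in each state at each step. The \emph{eventually synchronizing} objective asks
that the population meet in a target set. It is won \emph{surely} if some strategy
puts mass~$1$ in the target at some step, \emph{almost-surely} if a single strategy
comes arbitrarily close to mass~$1$, and \emph{limit-surely} if a family of
strategies does.

Doyen, Massart, and Shirmohammadi~\cite{DMS14} determined the complexity and the
memory requirement of this objective in finite MDPs, for strategies that observe
the history (Table~\ref{tab:results}). Most of their work goes into the limit-sure
mode, on which the almost-sure mode relies. For the upper bound, they move the
target to the periodic part of its sequence of predecessors, and reduce the new
problem to reachability in the product of the MDP with an exponential counter.
They then invoke the theory of almost-sure reachability, and explore the product
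in polynomial space by guessing a winning region slice by slice, along with paths
to the target. For the lower bound, they start from the emptiness problem for
one-letter alternating automata~\cite{Hol95,JS07}, reduce it to a universal
finiteness problem using cycles of prime lengths, and reduce that problem to
synchronization. The almost-sure mode has a separate reduction.

The journal version~\cite{DMS19} also goes through the product and through
universal finiteness, and the bounds of Doyen and van den Bogaard~\cite{DB22} build
on the same product. Doyen~\cite{Doy22} extends the sure and almost-sure modes to
stochastic games by a more involved argument. We know of no simpler proof than the
one in~\cite{DMS14,DMS19}.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
\ Mode & \ Membership problem\ \ & \ Worst-case memory\ \ & \\
\hline
\ Sure & PSPACE-complete & exponential & \ Theorem~\ref{th:sure}\ \ \\
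\ Almost-sure\ \ & PSPACE-complete & infinite & \ Theorem~\ref{th:almost}\ \ \\
\ Limit-sure & PSPACE-complete & unbounded & \ Theorem~\ref{th:limit}\ \ \\
\hline
\end{tabular}
\medskip
\caption{The results of~\cite{DMS14} on eventually synchronizing that are reproved
here. Pure strategies suffice in every mode.}\label{tab:results}
\end{table}

We prove all of Table~\ref{tab:results} by working with the Bellman operator $B$ of
the given MDP. Write $[R,W]$ for the cost function that is $0$ on $R$, $1$ on
$W\setminus R$, and $\infty$ elsewhere. The main lemma (Lemma~\ref{lem:contract})
says that limit-sure winning is always witnessed by an inequality
\[
  B^r[R,W]\le\lambda\,[R,W]\qquad\text{with } 0<\lambda<1 .
\]
In words, $r$ steps suffice to bring a fixed fraction of the remaining mass
into~$R$, while all of the mass returns to~$W$. To test the inequality, we only need
to know whether each cost is $0$, $1$, $\infty$, or strictly between $0$ and $1$.
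Thus the product, the theory of almost-sure reachability, and the search through
slices are no longer needed.

For the lower bounds, we let the iterated predecessors of the target spell out the
run of a Turing machine, and make them die out if the machine rejects. The three
modes coincide on these instances, so one reduction serves for all of them. It also
gives a $2^{\Omega(n)}$ memory bound for sure winning in MDPs with $n$ states, with
no use of primes. The other two memory bounds follow from one estimate: in a
three-state example from~\cite{DMS14}, a strategy with $m$ memory modes never puts
more than $1-3^{-3m}$ in the target.

Several ingredients are borrowed. The characterizations of sure and almost-sure
winning (Lemmas~\ref{lem:sure} and~\ref{lem:almost}), the notion of exact support,
and the use of the periodicity of predecessors are due to~\cite{DMS14}. Encoding a
Turing machine cell by cell is the method of Jan\v{c}ar and Sawa~\cite{JS07} for
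alternating automata; we add the observation that extinction rules out limit-sure
winning. Backward induction is classical~\cite{Put94}, and Balaji et
al.~\cite{BKNPS19} study it for synchronization at a given horizon. Our four-valued
iteration repackages the usual qualitative predecessor operators, and Step~2 of
Lemma~\ref{lem:contract} adapts the familiar argument that good actions do not leave
the winning region~\cite{AHK07}. The contraction inequality is a form of geometric
drift condition~\cite{MT93}, and the periodic asymptotics of value iteration are
studied in~\cite{SF77}. No result of these works is assumed below. Besides
elementary analysis and linear algebra, we only use the fact that a step of a Turing
machine is a local operation.

\section{Markov Decision Processes and Synchronization}\label{sec:def}

For a probability distribution $d$ on a finite set, let
$\Supp(d)=\{q\mid d(q)>0\}$ and $d(T)=\sum_{q\in T}d(q)$. We identify an element $q$
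with the distribution of support $\{q\}$.

\subsection{Markov decision processes}

An MDP $\M=\langle Q,\Act,\delta\rangle$ has finite nonempty sets $Q$ of states and
$\Act$ of actions. Playing $a$ in $q$ draws the next state from the distribution
$\delta(q,a)$. We write $\post(q,a)=\Supp(\delta(q,a))$, and $\eta$ for the least
positive transition probability. For $T\subseteq Q$, let
\[
  \Pre(T)=\{q\in Q\mid \post(q,a)\subseteq T\text{ for some }a\in\Act\}.
\]

\paragraph{Strategies.}
A \emph{strategy} maps each history $q_0a_0q_1\dots q_n$ to a distribution on
actions. It is \emph{pure} if it always selects a single action. It has \emph{$m$
memory modes} if it can be implemented with a variable that ranges over $m$ values
and has a fixed initial value, as follows. The distribution on actions depends only
on the variable and the current state, and the next value of the variable depends
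only on its current value, the action played, and the state reached. The pair (state,
memory mode) is then a Markov chain with $m\abs{Q}$ states, denoted by $\M(\alpha)$
for the strategy~$\alpha$.

\subsection{Symbolic semantics}

Given an initial distribution $\mu$ and a strategy $\alpha$, let $\M^\alpha_n$ be
the distribution of the state after $n$ steps. For eventually synchronizing in a
target $T\subseteq Q$, we call~$\mu$
\begin{itemize}
\item \emph{sure winning} if $\M^\alpha_n(T)=1$ for some $\alpha$ and some $n\ge0$;
\item \emph{almost-sure winning} if $\sup_n\M^\alpha_n(T)=1$ for some $\alpha$;
\item \emph{limit-sure winning} if $\sup_\alpha\sup_n\M^\alpha_n(T)=1$.
\end{itemize}
Each condition implies the next. The variant with \emph{exact support} has a second
parameter $U\subseteq Q$: the distribution $\mu$ is \emph{limit-sure winning for $T$
with support in $U$} if for every $\epsilon>0$ there are $\alpha$ and $n$ with
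$\M^\alpha_n(T)\ge1-\epsilon$ and $\M^\alpha_n(U)=1$. Plain limit-sure winning is the
case $U=Q$.

\subsection{Decision problems}

The \emph{membership problem} of a winning mode takes $\M$, $\mu$, $T$ (and possibly
$U$) as input, and asks whether $\mu$ is winning.

\paragraph{Remark.}
In~\cite{DMS14}, synchronization is also measured by $\max_{q\in T}d(q)$ in place of
$d(T)$. Since $T$ is finite, winning in that sense means winning for some singleton
$\{q\}\subseteq T$, in each of the three modes. All our lower bounds have singleton
targets. Hence Theorems~\ref{th:sure}--\ref{th:limit} hold for both measures.

\section{Value Iteration}\label{sec:vi}

This section sets up the Bellman operator and its finite abstraction, and gives the
reduction shared by the three modes.

\paragraph{Costs.}
A \emph{cost} is a function $f:Q\to[0,\infty]$. Costs are compared pointwise, and
$\Zero(f)=\{q\mid f(q)=0\}$. Define the expectation of $f$ under a distribution $d$,
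and the \emph{Bellman operator} $B$, by
\[
  d\cdot f=\sum_{q\in\Supp(d)}d(q)f(q),
  \qquad
  (Bf)(q)=\min_{a\in\Act}\ \delta(q,a)\cdot f .
\]
The operator $B$ is monotone, fixes the constant costs, and is homogeneous:
$B(cf)=c\,Bf$ for $0<c<\infty$. Moreover $\Zero(Bf)=\Pre(\Zero(f))$.

The \emph{plan for $(f,n)$} is the following pure way of playing for $n$ steps. When
$i\ge1$ steps remain and the state is $q$, it plays an action $a$ that minimizes
$\delta(q,a)\cdot B^{i-1}f$. It needs only a counter with $n+1$ values, and it does
not depend on the initial distribution.

\begin{lemma}\label{lem:bellman}
For every initial distribution, strategy $\alpha$, cost $f$, and $k,n\ge0$, we have
$\M^\alpha_k\cdot B^nf\le\M^\alpha_{k+n}\cdot f$. Equality holds if $\alpha$ follows
the plan for $(f,n)$ between times $k$ and $k+n$.
\end{lemma}

\begin{proof}
Let $g$ be a cost. Given a history that ends in $q$, the expectation of $g$ at the
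next step is an average of the numbers $\delta(q,a)\cdot g$. It is thus at least
$(Bg)(q)$, with equality if a minimizing action is played. Averaging over histories
gives $\M^\alpha_t\cdot Bg\le\M^\alpha_{t+1}\cdot g$. Chain these inequalities for
$t=k,\dots,k+n-1$, with $g=B^{k+n-1-t}f$. \qed
\end{proof}

For $T,U\subseteq Q$, let $[T,U]$ be the cost equal to $0$ on $T\cap U$, to $1$ on
$U\setminus T$, and to $\infty$ outside $U$. Then $d\cdot[T,U]$ is $1-d(T)$ if
$d(U)=1$, and $\infty$ otherwise. By Lemma~\ref{lem:bellman},
\begin{equation}\label{eq:limit}
  \mu\text{ is limit-sure winning for $T$ with support in $U$}
  \iff \inf_n\ \mu\cdot B^n[T,U]=0,
\end{equation}
and in that case the plans for $([T,U],n)$ form a winning family.

\paragraph{Types.}
Let $f$ take its values in $[0,1]\cup\{\infty\}$. The \emph{type} of $f$ records, for
each state $q$, which of the four classes $\{0\}$, $(0,1)$, $\{1\}$, $\{\infty\}$
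contains $f(q)$.

\begin{lemma}\label{lem:types}
The costs $B^n[T,U]$ take their values in $[0,1]\cup\{\infty\}$. The sequence of their
types is ultimately periodic, and the types that occur in it can be enumerated in
polynomial space from $T$, $U$, and the sets $\post(q,a)$.
\end{lemma}

\begin{proof}
Let $f$ take its values in $[0,1]\cup\{\infty\}$. The number $\delta(q,a)\cdot f$ is
$\infty$ if $f$ is infinite somewhere on $\post(q,a)$. It is $0$ (resp.\ $1$) if $f$
is constantly $0$ (resp.\ $1$) on $\post(q,a)$, and it lies in $(0,1)$ in all other
cases. The class of a minimum is the least of the classes. So the type of $Bf$ is a
function of the type of $f$, computable in polynomial time from the sets
$\post(q,a)$. There are $4^{\abs{Q}}$ types, so it suffices to iterate this function
$4^{\abs{Q}}$ times, storing the current type and a binary counter. \qed
\end{proof}

\paragraph{Relation with Turing machines.}
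Fix a deterministic one-tape Turing machine that halts on every input $w$ after at
least one step, and stays within the cells $0,\dots,s-1$, where $s\ge3$ is given by a
polynomial in $\abs{w}$. Assume that it halts on cell~$0$, reading a blank. Every
language in PSPACE is decided by such a machine.

Write the configuration at time $t$ as $c_t:\mathbb{Z}_s\to\Gamma$, where a symbol of
$\Gamma$ gives the content of a cell, and also the control state if the head is there.
A halting configuration is its own successor, and is recognized by one of two symbols
$\acc,\rej\in\Gamma$ in cell~$0$. There is a function $\varphi:\Gamma^3\to\Gamma$,
depending only on the machine, such that
\[
  c_{t+1}(i)=\varphi\big(c_t(i-1),c_t(i),c_t(i+1)\big).
\]
Reading the indices modulo $s$ is harmless, as the head never moves off either end.

\begin{lemma}\label{lem:machine}
From $w$ one can construct in polynomial time an MDP with $s\abs{\Gamma}+2$ states and
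$\abs{\Gamma}^3+1$ actions, a state $q_0$, and a target $\{\top\}$ such that:
\begin{enumerate}
\item if the machine accepts $w$ after exactly $h$ steps, then $q_0$ is sure winning,
and every sure winning strategy has more than $h/\abs{Q}$ memory modes;
\item if the machine rejects $w$, then $q_0$ is not limit-sure winning.
\end{enumerate}
In particular, the membership problem is PSPACE-hard in all three modes, even for a
single initial state and a singleton target.
\end{lemma}

\begin{proof}
Let $Q=(\mathbb{Z}_s\times\Gamma)\cup\{\top,\bot\}$, $\Act=\Gamma^3\cup\{\sharp\}$, and
$q_0=(0,\acc)$. In a state $(i,u)$ with $u\ne\rej$:
\begin{itemize}
\item an action $(x,y,z)$ with $\varphi(x,y,z)=u$ leads to $(i-1,x)$, $(i,y)$, and
$(i+1,z)$ with probability $\frac13$ each;
\item the action $\sharp$ leads to $\top$ if $u=c_0(i)$.
\end{itemize}
All other transitions, including those from $\top$ and $\bot$, lead to $\bot$.

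Declare all cells \emph{alive} at time $0$. Declare cell $i$ alive at time $t+1$ if the
cells $i-1,i,i+1$ are alive at time $t$ and $c_{t+1}(i)\ne\rej$. Then
\begin{equation}\label{eq:run}
  \Pre^{t+1}(\{\top\})=\{(i,c_t(i))\mid\text{cell $i$ is alive at time $t$}\}.
\end{equation}
For $t=0$ this is the definition of $\sharp$. For the induction step, an action leads
from $(i,u)$ surely into the right-hand side of~\eqref{eq:run} exactly when it is the
triple $(c_t(i-1),c_t(i),c_t(i+1))$, these three cells are alive at time $t$, and
$u=c_{t+1}(i)\ne\rej$.

1. If the machine accepts, all cells stay alive, so $q_0\in\Pre^n(\{\top\})$ if and
only if $n>h$. This set is the zero set of $f_n=B^n[\{\top\},Q]$. By
Lemma~\ref{lem:bellman}, mass~$1$ in $\top$ is achievable precisely at the times
$n>h$. Suppose that $\M^\alpha_n(\top)=1$, where $\alpha$ has $m$ memory modes. As
$\top$ is followed by $\bot$ forever, it has probability $0$ before time $n$. So a
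shortest path in $\M(\alpha)$ from the initial state to $\top$ has length $n$, and
$m\abs{Q}>n>h$.

2. If the machine rejects, then $f_n(q_0)>0$ for all $n$, by~\eqref{eq:run} and
because $q_0\neq\top$. Cell~$0$ dies, and a dead cell stays dead and kills its
neighbors. Hence some $f_N$ has no zero, say $f_N\ge\epsilon>0$. Since $B$ is monotone
and fixes constants, $f_n\ge\epsilon$ for all $n\ge N$. Thus $\inf_nf_n(q_0)>0$, and we
conclude by~\eqref{eq:limit}. \qed
\end{proof}

\paragraph{Remark.}
Read this MDP as a one-letter alternating automaton with accepting state $\top$ and
transitions $q\mapsto\bigvee_a\bigwedge\post(q,a)$. It accepts the word of length $n$
from the states in $\Pre^n(\{\top\})$. By~\eqref{eq:run}, all states have a finite
language if and only if the machine rejects. The PSPACE-hardness of universal
finiteness, an intermediate step in~\cite{DMS14}, is thus a by-product.

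\section{Eventually Synchronization}\label{sec:event}

Hardness is settled by Lemma~\ref{lem:machine}. We now give the algorithm and the
memory bounds for each mode.

\subsection{Sure eventually synchronization}

\begin{lemma}\label{lem:sure}
A distribution $\mu$ is sure winning for $T$ if and only if
$\Supp(\mu)\subseteq\Pre^n(T)$ for some $n<2^{\abs{Q}}$. The plan for $([T,Q],n)$ is
then winning.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:bellman}, mass $1$ in $T$ is achievable at time $n$ if and only if
$\mu\cdot B^n[T,Q]=0$, and then the plan achieves it. The zero set of $B^n[T,Q]$ is
$\Pre^n(T)$. These sets are the iterates of a map on the subsets of $Q$, so each of
them occurs at an index below $2^{\abs{Q}}$. \qed
\end{proof}

This condition can be tested in polynomial space, and the plan has at most
$2^{\abs{Q}}$ memory modes. For the memory lower bound, apply Lemma~\ref{lem:machine}
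to a machine that, on input $1^k$, counts to $2^k$ in binary within $O(k)$ cells and
accepts. The MDP has $O(k)$ states, and sure winning takes more than $2^k/\abs{Q}$
memory modes. We have proved the following.

\begin{theorem}\label{th:sure}
In the sure mode of eventually synchronizing:
\begin{enumerate}
\item (Complexity). Deciding membership is PSPACE-complete.
\item (Memory). Every winning distribution has a pure winning strategy with at most
$2^{\abs{Q}}$ memory modes. In some family of winning instances, all winning
strategies, even randomized ones, need $2^{\Omega(\abs{Q})}$ memory modes.
\end{enumerate}
\end{theorem}

\subsection{Almost-sure eventually synchronization}

We begin with the memory bound. The estimate below is uniform over all strategies of
a given size, so it will also serve in the limit-sure mode.

\begin{figure}[t]
\centering
\begin{tikzpicture}[->,>=stealth,auto,initial text={}]
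\node[state,initial] (q0) at (0,0) {$q_0$};
\node[state] (q1) at (3,0) {$q_1$};
\node[state] (q2) at (6,0) {$q_2$};
\path (q0) edge[loop above] node {$a,b:\frac12$} (q0)
      (q0) edge node {$a,b:\frac12$} (q1)
      (q1) edge[loop above] node {$a$} (q1)
      (q1) edge node {$b$} (q2)
      (q2) edge[bend left=25] node {$a,b$} (q0);
\end{tikzpicture}
\caption{An MDP from~\cite{DMS14}, with initial state $q_0$ and target $\{q_2\}$.}
\label{fig:three}
\end{figure}

\begin{lemma}\label{lem:memory}
In the MDP of Fig.~\ref{fig:three}, the state $q_0$ is almost-sure winning for
$\{q_2\}$. From $q_0$, every (possibly randomized) strategy $\alpha$ with $m$ memory
modes satisfies $\M^\alpha_n(q_2)\le1-3^{-3m}$ for all $n$.
\end{lemma}

\begin{proof}
From any distribution, playing $a$ once empties $q_2$, and each further $a$ halves the
mass in $q_0$. So the word $a^jb$, for $j\ge1$, puts mass at least $1-2^{1-j}$ in
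$q_2$, and playing $ab\,a^2b\,a^3b\cdots$ wins almost-surely.

Now let $N=3m$ and $x_t=\M^\alpha_t(q_2)$. Fix $n$ and let $\epsilon=1-x_n$, so that
$\epsilon\ge\M^\alpha_n(q_0)$. Whatever is played, $q_2$ leads to $q_0$, and $q_0$
loops with probability $\frac12$. Hence
\[
  \epsilon\ge2^{-n}\qquad\text{and}\qquad
  \epsilon\ge2^{-j}x_{n-j}\quad\text{for }1\le j\le n .
\]
If $n<N$, the first inequality gives $\epsilon\ge3^{-N}$. Otherwise, let
$z^N+\sum_{j=1}^Ne_jz^{N-j}$ be the characteristic polynomial of the transition matrix
of $\M(\alpha)$. The matrix is stochastic, so the roots have modulus at most $1$, and
$\abs{e_j}\le\binom Nj$. By the Cayley--Hamilton theorem,
\[
  1-\epsilon=x_n=-\sum_{j=1}^Ne_jx_{n-j}
  \le\sum_{j=1}^N\binom Nj2^j\epsilon=(3^N-1)\,\epsilon ,
\]
and again $\epsilon\ge3^{-N}$. \qed
\end{proof}

\begin{lemma}\label{lem:almost}
A distribution $\mu$ is almost-sure winning for $T$ if and only if there is a nonempty
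set $U\subseteq Q$ such that
\begin{itemize}
\item[(a)] $\mu$ is sure winning for $U$, and
\item[(b)] $\inf_n\max_{q\in U}\,(B^n[T,U])(q)=0$.
\end{itemize}
In that case some pure strategy is almost-sure winning.
\end{lemma}

\begin{proof}
Let $\alpha$ be almost-sure winning. Choose times $n_1\le n_2\le\cdots$ with
$\M^\alpha_{n_i}(T)\to1$, taking them all equal if the value $1$ is attained. After
passing to a subsequence, all the distributions $\M^\alpha_{n_i}$ have the same support
$U$. This gives~(a). By Lemma~\ref{lem:bellman},
\[
  \M^\alpha_{n_1}\cdot B^{n_i-n_1}[T,U]\ \le\ \M^\alpha_{n_i}\cdot[T,U]
  \ =\ 1-\M^\alpha_{n_i}(T)\ \longrightarrow\ 0 ,
\]
which gives~(b) because $\M^\alpha_{n_1}$ is positive on $U$.

Conversely, by~(b) choose $k_i$ with $B^{k_i}[T,U]\le2^{-i}$ on $U$. Bring all the mass
into $U$ by the plan of Lemma~\ref{lem:sure}, and then follow the plans for
$([T,U],k_i)$ for $i=1,2,\dots$ in turn (and play a fixed action afterwards if their
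total length is finite). By Lemma~\ref{lem:bellman} and induction on $i$, the expected
cost $[T,U]$ at the end of the $i$-th plan is at most $2^{-i}$. That is, all the mass is
again in $U$, and at least $1-2^{-i}$ of it is in $T$. \qed
\end{proof}

By~\eqref{eq:limit}, condition~(b) says that the uniform distribution on $U$ is
limit-sure winning for $T$ with support in $U$. This is decidable in polynomial space
by Lemma~\ref{lem:pspace} below, whose proof uses nothing from the present subsection.
Trying all sets $U$ therefore decides almost-sure winning in polynomial space. With
Lemmas~\ref{lem:machine} and~\ref{lem:memory}, we obtain the following.

\begin{theorem}\label{th:almost}
In the almost-sure mode of eventually synchronizing:
\begin{enumerate}
\item (Complexity). Deciding membership is PSPACE-complete.
\item (Memory). Every winning distribution has a pure winning strategy. In some winning
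instance, no strategy with finite memory wins, even a randomized one.
\end{enumerate}
\end{theorem}

\subsection{Limit-sure eventually synchronization}

In Fig.~\ref{fig:three}, let $R=\{q_1\}$ and $W=\{q_0,q_1\}$. Playing $a$ keeps the mass
of $R$ in $R$ and the mass of $W$ in $W$, and it moves half of the mass of
$W\setminus R$ into $R$. In terms of costs, $B[R,W]\le\frac12[R,W]$. After many such
rounds, one more step sends the mass of $R$ to the target. The next lemma shows that
every limit-sure winning instance has this form, with $r$ steps per round and $k$ final
steps.

\begin{lemma}\label{lem:contract}
A distribution $\mu$ is limit-sure winning for $T$ with support in $U$ if and only if
there are sets $R\subseteq W\subseteq Q$, integers $k,r\ge0$, and $0<\lambda<1$ such that
\[
  \text{(i) } \Supp(\mu)\subseteq W,\quad
  \text{(ii) } B^k[T,U]\le[R,W],\quad
  \text{(iii) } B^r[R,W]\le\lambda\,[R,W].
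\]
\end{lemma}

\begin{proof}
Let $f_n=B^n[T,U]$. If (i)--(iii) hold, then $f_{k+jr}\le\lambda^j[R,W]$ for all $j$, by
monotonicity and homogeneity. So $\mu\cdot f_{k+jr}\le\lambda^j$, and $\mu$ is winning
by~\eqref{eq:limit}.

Conversely, assume that $\inf_n\mu\cdot f_n=0$. If $\mu\cdot f_k=0$ for some $k$, take
$R=W=\Supp(\mu)$ and $r=0$; condition (iii) holds because $[R,R]$ takes only the values
$0$ and $\infty$. Otherwise $\liminf_n\mu\cdot f_n=0$, and we proceed in three steps. For
a cost $f$, let $\low(f)\in(0,1]$ be the least of $1$ and the positive values of $f$.

\smallskip\noindent
\emph{Step 1: a gap separates the small costs from the large ones.}
By Lemma~\ref{lem:types}, there are $N$ and $p\ge1$ such that $f_{n+p}$ and $f_n$ have the
same type for all $n\ge N$. Let $c=\low(f_N)$. Then $c\,f_{N+jp}\le f_N$ for all $j\ge0$,
since $f_{N+jp}$ has the type of $f_N$ and its finite values are at most $1$. Applying
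$B^{n-N}$ gives $c\,f_{n+jp}\le f_n$ for all $n\ge N$. Therefore
\[
  c\,\ell_n\le f_n,\qquad\text{where }\ \ell_n=\limsup_{j\to\infty}f_{n+jp}
  \ \text{ pointwise}.
\]
Let $W_n=\Zero(\ell_n)$, and let $\epsilon_n$ be the maximum of $f_n$ on $W_n$ (or $0$ if
$W_n$ is empty). As $\ell_{n+p}=\ell_n$, we have $W_{n+p}=W_n$, and the number
$\gamma=c\min_{n\ge N}\low(\ell_n)$ is positive. We get
\begin{equation}\label{eq:gap}
  f_n\ge\gamma\ \text{ outside }W_n\ \text{ for all }n\ge N,
  \qquad\text{and}\qquad \epsilon_n\to0 .
\end{equation}
Indeed, the first claim follows from $c\,\ell_n\le f_n$, and the second holds along each
residue class modulo $p$ by the definition of $W_n$.

\smallskip\noindent
\emph{Step 2: the large costs may be replaced by $\infty$.}
Choose $k\ge N$ such that $f_k<\gamma$ on $\Supp(\mu)$, and $\epsilon_n<\eta\gamma$ for all
$n\ge k$. This is possible because $\liminf_n\mu\cdot f_n=0$ and $\epsilon_n\to0$. Let $g_n$
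be equal to $f_n$ on $W_n$ and to $\infty$ elsewhere. We claim that
\begin{equation}\label{eq:stay}
  Bg_n\le g_{n+1}\qquad\text{for all }n\ge k .
\end{equation}
There is nothing to prove outside $W_{n+1}$. For $q\in W_{n+1}$, take an action $a$ with
$\delta(q,a)\cdot f_n=f_{n+1}(q)<\eta\gamma$. By~\eqref{eq:gap}, a successor outside $W_n$
would alone contribute at least $\eta\gamma$ to this sum. So $\post(q,a)\subseteq W_n$, and
$(Bg_n)(q)\le\delta(q,a)\cdot g_n=f_{n+1}(q)=g_{n+1}(q)$.

\smallskip\noindent
\emph{Step 3: the contraction.}
Let $W=W_k$, $R=\Zero(f_k)$, and $\theta=\low(f_k)$. By~\eqref{eq:gap}, the set $W$ contains
both $R$ and $\Supp(\mu)$, which gives (i). Condition (ii) holds because $f_k$ vanishes on
$R$ and is at most $\epsilon_k<1$ on $W$. Choose a multiple $r$ of $p$ with
$\epsilon_{k+r}\le\theta/2$. By periodicity, $W_{k+r}=W$ and $\Zero(f_{k+r})=R$, so that
$g_{k+r}\le\frac\theta2[R,W]$. We also have $\theta\,[R,W]\le g_k$. By~\eqref{eq:stay},
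\[
  \theta\,B^r[R,W]\ \le\ B^rg_k\ \le\ g_{k+r}\ \le\ \tfrac\theta2\,[R,W],
\]
which is (iii) with $\lambda=\frac12$. \qed
\end{proof}

The proof gives no bound on $k$ and $r$. None is needed, because the conditions depend only
on types.

\begin{lemma}\label{lem:pspace}
Limit-sure winning with exact support is decidable in polynomial space.
\end{lemma}

\begin{proof}
Try all pairs $R\subseteq W$ with $\Supp(\mu)\subseteq W$. Condition (ii) of
Lemma~\ref{lem:contract} says that $B^k[T,U]$ is zero on $R$ and finite on $W$. Condition
(iii) holds for some $\lambda$ if and only if $B^r[R,W]$ is zero on $R$ and less than $1$ on
$W$. Both are properties of types, so the existence of $k$ and of $r$ is decided by the
enumeration of Lemma~\ref{lem:types}. \qed
\end{proof}

None of the three algorithms reads the value of a probability, so we also recover the
following fact from~\cite{DMS14}.

\begin{corollary}
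In each mode, including limit-sure winning with exact support, whether $\mu$ is winning
depends on $\mu$ and $\delta$ only through the sets $\Supp(\mu)$ and $\post(q,a)$.
\end{corollary}

The plans that witness~\eqref{eq:limit} are pure and have finite memory. By
Lemma~\ref{lem:memory}, the MDP of Fig.~\ref{fig:three} is limit-sure winning, and reaching
mass $1-\epsilon$ in its target takes at least $\frac13\log_3(1/\epsilon)$ memory modes.
Together with Lemmas~\ref{lem:machine} and~\ref{lem:pspace}, this proves the last line of
Table~\ref{tab:results}.

\begin{theorem}\label{th:limit}
In the limit-sure mode of eventually synchronizing, with or without exact support:
\begin{enumerate}
\item (Complexity). Deciding membership is PSPACE-complete.
\item (Memory). Every winning distribution has a winning family of pure finite-memory
strategies. In some winning instance, no family with a common bound on the memory wins, even
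if its strategies are randomized.
\end{enumerate}
\end{theorem}

\begin{thebibliography}{10}

\bibitem{AHK07}
L.~de~Alfaro, T.~A. Henzinger, and O.~Kupferman.
\newblock Concurrent reachability games.
\newblock {\em Theor. Comput. Sci.}, 386(3):188--217, 2007.

\bibitem{BKNPS19}
N.~Balaji, S.~Kiefer, P.~Novotn\'y, G.~A. P\'erez, and M.~Shirmohammadi.
\newblock On the complexity of value iteration.
\newblock In {\em Proc. of ICALP}, 2019. arXiv:1807.04920.

\bibitem{Doy22}
L.~Doyen.
\newblock Stochastic games with synchronizing objectives.
\newblock In {\em Proc. of LICS}, 2022. arXiv:2202.12767.

\bibitem{DB22}
L.~Doyen and M.~van~den Bogaard.
\newblock Bounds for synchronizing {M}arkov decision processes.
\newblock arXiv:2204.12814, 2022.

\bibitem{DMS14}
L.~Doyen, T.~Massart, and M.~Shirmohammadi.
\newblock Limit synchronization in {M}arkov decision processes.
\newblock In {\em Proc. of FoSSaCS}, LNCS 8412, pages 58--72. Springer, 2014.
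  arXiv:1310.2935.

\bibitem{DMS19}
L.~Doyen, T.~Massart, and M.~Shirmohammadi.
\newblock The complexity of synchronizing {M}arkov decision processes.
\newblock {\em J. Comput. Syst. Sci.}, 100:96--129, 2019. arXiv:1604.01942.

\bibitem{Hol95}
M.~Holzer.
\newblock On emptiness and counting for alternating finite automata.
\newblock In {\em Developments in Language Theory}, pages 88--97, 1995.

\bibitem{JS07}
P.~Jan\v{c}ar and Z.~Sawa.
\newblock A note on emptiness for alternating finite automata with a one-letter alphabet.
\newblock {\em Inf. Process. Lett.}, 104(5):164--167, 2007.

\bibitem{KVAK10}
V.~A. Korthikanti, M.~Viswanathan, G.~Agha, and Y.~Kwon.
\newblock Reasoning about {MDP}s as transformers of probability distributions.
\newblock In {\em Proc. of QEST}, pages 199--208. IEEE Computer Society, 2010.

\bibitem{MT93}
S.~P. Meyn and R.~L. Tweedie.
\newblock {\em Markov Chains and Stochastic Stability}.
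\newblock Springer, 1993.

\bibitem{Put94}
M.~L. Puterman.
\newblock {\em Markov Decision Processes: Discrete Stochastic Dynamic Programming}.
\newblock Wiley, 1994.

\bibitem{SF77}
P.~J. Schweitzer and A.~Federgruen.
\newblock The asymptotic behavior of undiscounted value iteration in {M}arkov decision
  problems.
\newblock {\em Math. Oper. Res.}, 2(4):360--381, 1977.

\end{thebibliography}

\end{document}
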